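# An Exact Dimension-Free Existence Test and Minimax Radii for Set-Valued Unknown Input Observers of Quadratically Constrained Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed-order set-valued observers of the state and the unknown input of discrete-time systems with linear outputs and bounded noise, whose known vector field satisfies one or several $(\mathcal M,\gamma)$-quadratic constraints. Khajenejad and Yong characterized quadratically stable three-step observers for one constraint with $\gamma\ge0$. We drop the three-step structure, the quadratic Lyapunov function and the sign restrictions on $\mathcal M$ and $\gamma$. A Hautus-type test yields a finite chain of Linear Matrix Inequalities (LMIs) with indefinite storage matrices, and from it an observer with uniformly bounded radii. Under a nondegeneracy assumption, the test is also necessary for the existence of any causal estimator with bounded errors, if the guarantee is to be dimension-free, i.e., valid for all Kronecker multiples of the system data. For one constraint, doubling the data suffices. In the same setting, the minimax radii are given by semi-definite programs, and a window of length $O(1/\epsilon)$ attains them within a factor $1+\epsilon$ at all times. The observer is implicit in general and has an explicit version for Lipschitz-type multipliers. For a delay line, the test is exact without doubling, and it admits Lipschitz constants that are exponentially larger, in the dimension, than those of any quadratically stable observer.

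## 1 Introduction

### 1.1 Motivation

A monitor for a plant under attack cannot assume a bound or a model for the injected signals. It must still report sets that are guaranteed to contain the state and the attack, using a fixed amount of memory. Such monitors are usually designed by fixing an observer structure and searching for a quadratic Lyapunov function. When the search fails, one does not learn whether the measurements are insufficient or the method is too restrictive. When it succeeds, one does not learn how far the sets are from the smallest possible. This paper addresses both questions for systems described by quadratic constraints.

### 1.2 Literature Review

For linear systems, unknown input observers are governed by strong detectability [2], and a fixed-order set-valued design is given in [3]. Nonlinearities with incremental quadratic constraints are treated in [4,5], and recently for descriptor systems in [6], through sufficient LMI conditions.

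The closest work is that of Khajenejad and Yong [1], who introduced $(\mathcal M,\gamma)$-Quadratically Constrained (QC) systems. Their main theorem assumes a rank condition and characterizes, by LMIs, the existence of a quadratically stable three-step observer. These LMIs force the upper left block of $\mathcal M$ to be negative semi-definite. For $\gamma<0$, the theorem only states that quadratic stability is impossible.

For a single given nonlinear system, the existence of a robust estimator has been characterized by incremental detectability in [7] and, with unbounded unknown inputs, by Guo, Moreno and Streif [8]. These conditions are inequalities over all pairs of trajectories. They are usually verified with a positive definite quadratic function [9], and they do not provide optimal radii. Comparing a Lipschitz constant with a distance to unobservability was proposed in [10]; see also [11]. An obstacle to tests of this kind is that a frequency inequality on the whole unstable region need not produce a sign-definite storage function [12,13].

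We borrow several ideas: storage functions defined by linear-quadratic optimization [12], exponentially weighted quadratic constraints [14], complex perturbations as a route to exactness [15], dimension-free worst cases built from Gram matrices [16], weighted least squares for optimal recovery [17], and Minty's change of variables [18] combined with Kirszbraun's theorem [19]. Our slowly varying exponential weights are in the spirit of Carleman estimates. The necessary conditions for error Lyapunov functions in Proposition 3 and Section 6.1 follow a standard indistinguishability argument, cf. [20].

### 1.3 Contribution

First, we give an existence test for arbitrary symmetric multipliers, any finite number of constraints and every $\gamma\le0$ (Theorem 1). The vector field need not be continuous. The test is always sufficient. Under a nondegeneracy assumption (Assumption 1), it is necessary for dimension-free estimation by any causal method. It also determines the best dimension-free decay rate.

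Second, under the same assumption, we compute the dimension-free minimax radii for the state and the input. Our fixed-order observer approaches them uniformly in time (Theorem 2).

Third, we compare with [1]. For Lipschitz-type multipliers and under the rank condition of [1], quadratic stability implies the lowest level of our LMI chain (Proposition 3). The higher levels can enlarge the admissible nonlinearity by a factor that is unbounded in fixed dimension and exponential in the dimension (Section 6).

We do not claim that the test is necessary, or that the radii are optimal, for every system in its original real dimension.

## 2 Preliminary Material

### 2.1 Notation

$\mathbb R^s_+$ and $\mathbb R^s_{++}$ are the vectors with non-negative and positive entries. $H^\dagger$ is the pseudoinverse and $^*$ the conjugate transpose. A signal may have $r\ge1$ columns, called *channels*; ordinary signals have $r=1$. We use the Frobenius norm for signals and lists of signals, and the induced norm for system matrices. A complex column is identified with two real columns, its real and imaginary parts.

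### 2.2 Structural Properties

Let $\mathcal M=(\mathcal M_1,\dots,\mathcal M_s)$ be real symmetric $2n\times2n$ matrices. For $\kappa\in\mathbb R^s_+$, put
$$q_i(\varphi,e)\triangleq\operatorname{tr}\begin{bmatrix}\varphi\\ e\end{bmatrix}^*\mathcal M_i\begin{bmatrix}\varphi\\ e\end{bmatrix},\qquad q_\kappa\triangleq\sum_{i=1}^s\kappa_iq_i .$$

**Definition 1 (QC Vector Fields).** For $\gamma\in\mathbb R^s$, the class $\mathfrak F_r(\mathcal M,\gamma)$ consists of the sequences $f=(f_k)$ of maps $f_k:\mathcal D_k\to\mathbb R^{n\times r}$, with nonempty domains $\mathcal D_k\subseteq\mathbb R^{n\times r}$, such that
$$q_i\big(f_k(x)-f_k(x'),\,x-x'\big)\ge\gamma_i\quad\text{for all } i,\ k\text{ and }x,x'\in\mathcal D_k .$$

The class of [1] is the case $r=s=1$. Taking $x=x'$ shows that $\gamma\le0$, which we assume throughout. In particular, the condition $\gamma\ge0$ in [1] means $\gamma=0$.

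**Definition 2 (Regular Multipliers).** $\mathcal M$ is *regular*, or of Lipschitz type, if for each $\kappa\in\mathbb R^s_{++}$ there are matrices $A,E,F$, with $F$ invertible, such that
$$q_\kappa(\varphi,e)=\|Ee\|^2-\|F(\varphi-Ae)\|^2 .$$

The multipliers used for Classes I–III in [1] are regular. For any multiplier, $q_\kappa$ is a difference of two squared norms, and this gives a Lipschitz substitute for the vector field. All proofs are in the Appendix.

**Proposition 1 (Lipschitz Surrogate).** *Let $f\in\mathfrak F_r(\mathcal M,\gamma)$ and $\kappa\in\mathbb R^s_+$. Write $q_\kappa(\varphi,e)=\|S^+(\varphi,e)\|^2-\|S^-(\varphi,e)\|^2$, where the matrices $S^\pm$ act on the stacked pair. For each $k$ there is an everywhere defined $1$-Lipschitz map $g$ such that, for all $x\in\mathcal D_k$ and all $\xi$,*
$$\|S^-(f_k(x),x)-g(\xi)\|^2\le\|S^+(f_k(x),x)-\xi\|^2-\tfrac12\kappa^\top\gamma. \tag{1}$$

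Next, fix $G\in\mathbb R^{n\times p}$, $C\in\mathbb R^{l\times n}$ and $H\in\mathbb R^{l\times p}$. The one-step increments that leave no trace in the output form the subspace
$$\mathcal Z\triangleq\{\zeta=(e,d,e'):\ Ce+Hd=0,\ e'\in\mathcal N\},\qquad\mathcal N\triangleq\{e:\ Ce\in\operatorname{im}H\}.$$
On $\mathcal Z$ and its complexification $\mathcal Z_{\mathbb C}$, put $Q_i(\zeta)\triangleq q_i(e'-Gd,e)$ and $Q_\kappa\triangleq\sum_i\kappa_iQ_i$. For $0<\rho<\infty$, let
$$\mathcal C_\rho\triangleq\{\zeta\in\mathcal Z_{\mathbb C}: e'=ze\text{ for some }|z|=\rho\},\qquad\mathcal C_\infty\triangleq\{\zeta\in\mathcal Z_{\mathbb C}:e=0\}.$$

**Definition 3 (Strong $\mathcal M$-Detectability).** A radius $\rho\in(0,\infty]$ is *critical* if no $\kappa\in\mathbb R^s_+$ makes $Q_\kappa$ negative on $\mathcal C_\rho\setminus\{0\}$. The supremum of the critical radii is $\rho^\star$, with $\rho^\star=0$ if there are none. The tuple $(G,C,H)$ is *strongly $\mathcal M$-detectable* if no radius in $[1,\infty]$ is critical.

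**Remark 1.** The weights $\kappa$ may depend on the radius. For $s=1$, the finite part of the test reads
$$\begin{bmatrix}ze-Gd\\ e\end{bmatrix}^*\mathcal M\begin{bmatrix}ze-Gd\\ e\end{bmatrix}<0\quad\text{for } |z|\ge1,\ \ Ce+Hd=0,\ \ (e,d)\neq0. \tag{2}$$
If $q(\varphi,e)=-\|\varphi-Ae\|^2$, then (2) is strong detectability of $(A,G,C,H)$.

For regular $\mathcal M$, the radius $\infty$ is non-critical exactly when no nonzero $d\in\ker H$ has $Gd\in\mathcal N$. This is the rank condition $\operatorname{rk}(C_2G_2)=p-\operatorname{rk}H$ assumed in [1].

## 3 Problem Statement

***System Assumptions.*** We consider
$$x_{k+1}=f_k(x_k)+Gd_k+Ww_k,\qquad y_k=Cx_k+Hd_k+v_k, \tag{3}$$
with $W\in\mathbb R^{n\times n}$, $\|w_k\|\le\eta_w$, $\|v_k\|\le\eta_v$ and $\|x_0-\hat x_0\|\le\delta_0$. This is the model to which [1] reduces its systems. Known inputs are omitted, since they can be absorbed into $f_k$ and $y_k$ without changing any increment. A trajectory up to time $k$ is *admissible* if it satisfies (3), these bounds, and $x_j\in\mathcal D_j$ for $j<k$.

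***Vector Field Assumptions.*** The sequence $f$ is known and belongs to $\mathfrak F_r(\mathcal M,\gamma)$. Using $r$ channels amounts to replacing each matrix by its Kronecker product with $I_r$, and $f_k$ may couple the channels. A guarantee is *dimension-free* if it holds for every $r$. The usual LMI designs are dimension-free, because an inequality between quadratic forms can be summed over the columns.

***Unknown Input Signal Assumptions.*** The sequence $d_k$ is arbitrary.

An *estimator* is any sequence of maps $(\hat x_0,y_0,\dots,y_k)\mapsto(\hat x_k,\hat d_{k-1})$, which may depend on $f$. As in [1], the input is estimated with a one-step delay. A *set-valued observer* also returns radii such that $\|x_k-\hat x_k\|\le\delta^x_k$ and $\|d_{k-1}-\hat d_{k-1}\|\le\delta^d_{k-1}$ on all admissible trajectories.

The next assumption is used only for necessity and optimality.

**Assumption 1 (Nondegeneracy).** $W$ is invertible and $\eta_w,\eta_v,\delta_0>0$. There are $\varphi^\circ,e^\circ\in\mathbb R^n$ with $e^\circ\ne0$ and $q_i(\varphi^\circ,e^\circ)\ge0$ for all $i$.

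The last requirement says that $\mathfrak F_1(\mathcal M,0)$ contains a map defined at more than one point.

**Problem 1.** For system (3):

1. Decide whether estimators with bounded errors exist for the whole class, in the dimension-free sense, and if so construct a fixed-order set-valued observer.
2. Find the smallest radii that any estimator can guarantee in this sense, and approach them with fixed order.

## 4 Fixed-Order Set-Valued Observer Framework

### 4.1 System Transformation

We treat the values of the vector field as free variables $\varphi_j$, which makes the dynamics linear. A *window* of length $N$ is a list $\chi$ of signals $x_j,v_j$ $(0\le j\le N)$ and $d_j,\varphi_j,w_j$ $(0\le j<N)$, indexed by local time. Given data $\bar y=(\bar y_0,\dots,\bar y_N)$, let $\mathcal L_N(\bar y)$ be the nonempty affine space of windows with
$$\begin{aligned}&x_{j+1}=\varphi_j+Gd_j+Ww_j,\quad\bar y_j=Cx_j+Hd_j+v_j\quad(0\le j<N),\\&(I-HH^\dagger)(\bar y_N-Cx_N-v_N)=0 .\end{aligned}$$
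Write $\mathcal L_N\triangleq\mathcal L_N(0)$. The *target* $T$ is either $T^x\chi\triangleq x_N$ or, if $p\geq 1$, $T^d\chi\triangleq d_{N-1}$.

A *certificate* for $T$ is a list $\pi$ of weights $\sigma,\mu^w_j,\mu^v_j>0$ and $\tau_j\in\mathbb R^s_{++}$ such that, for all $\chi\in\mathcal L_N\setminus\{0\}$,
$$\|T\chi\|^2+\sum_jq_{\tau_j}(\varphi_j,x_j)<\sigma\|x_0\|^2+\sum_j\mu^w_j\|w_j\|^2+\sum_j\mu^v_j\|v_j\|^2. \tag{4}$$
This is an LMI in $\pi$, and it holds for all $r$ if it holds for $r=1$. The *cost* of a certificate is
$$\nu_\pi(\delta)\triangleq\sigma\delta^2+\eta_w^2\sum_j\mu_j^w+\eta_v^2\sum_j\mu^v_j-\tfrac12\sum_j\tau_j^\top\gamma .$$

### 4.2 Observer Structure

Fix a maximal window length $\bar N$. For each target, choose offline a certificate of length $k$ for each time $k\le\bar N$, and one certificate of length $\bar N$ for all later times. Set $\delta^x_0=\delta_0$.

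At time $k\geq1$, let $N=\min(k,\bar N)$ and $\bar y_j=y_{k-N+j}$. Let $S^\pm_j$ and $g_j$ be given by Proposition 1 for $\tau_j$ and $f_{k-N+j}$. The following steps are performed for each target.

*Least Squares.* For $\xi=(\xi_0,\dots,\xi_{N-1})$, let $\hat\chi(\xi)$ minimize over $\mathcal L_N(\bar y)$ the function
$$\sigma\|x_0-\hat x_{k-N}\|^2+\sum_j\|S_j^-(\varphi_j,x_j)-g_j(\xi_j)\|^2+\sum_j\mu^w_j\|w_j\|^2+\sum_j\mu^v_j\|v_j\|^2. \tag{5}$$

*Consistency.* With $\mathcal S\chi\triangleq(S^+_j(\varphi_j,x_j))_{j<N}$, find the fixed point $\xi^\star$ of $\Gamma(\xi)\triangleq\mathcal S\hat\chi(\xi)$.

*Set Update.* Return the ball with center $T\hat\chi(\xi^\star)$ and radius $\nu_\pi(\delta^x_{k-N})^{1/2}$.

The minimizer of (5) is a linear function of $\hat x_{k-N}$, $\bar y$ and the $g_j(\xi_j)$, with gains that can be computed offline. The observer stores $\bar N+1$ outputs and $\bar N$ balls, so its order is fixed. The maps $g_j$ come from an extension theorem and need not have a closed form. Proposition 2 removes the need for them when $\mathcal M$ is regular.

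## 5 Observer Design and Analysis

We begin with the error inequality on which the design rests.

**Lemma 1.** *For each certificate, (5) has a unique minimizer, and there is $\theta\in(0,1)$, independent of $r,f,\gamma$ and the data, such that $\Gamma$ is $\sqrt\theta$-Lipschitz. If $\chi$ is the window of an admissible trajectory with $\|x_{k-N}-\hat x_{k-N}\|\le\delta$, then for every $\xi$,*
$$\|T\chi-T\hat\chi(\xi)\|^2+\theta^{-1}\|\mathcal S\chi-\Gamma(\xi)\|^2\le\nu_\pi(\delta)+\|\mathcal S\chi-\xi\|^2. \tag{6}$$
*In particular, the observer is well defined and its balls contain $x_k$ and $d_{k-1}$.*

### 5.1 Stable Observer Design

**Theorem 1 (Necessary and Sufficient Conditions for Dimension-Free Observers).** *Consider the following statements.*

**(i)** *$(G,C,H)$ is strongly $\mathcal M$-detectable.*

**(ii)** *There are $\lambda\in(0,1)$, an integer $h\ge0$, vectors $\kappa_0,\dots,\kappa_h\in\mathbb R^s_{++}$ and symmetric matrices $P_0,\dots,P_h$, with $P_h\succ0$, such that on $\mathcal Z\setminus\{0\}$*
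$$\begin{aligned}e'^\top P_0e'-\lambda^2e^\top P_0e+Q_{\kappa_0}(\zeta)&<0,\\ e'^\top P_je'-e^\top P_{j-1}e+Q_{\kappa_j}(\zeta)&<0,\qquad j=1,\dots,h.\end{aligned} \tag{7}$$

**(iii)** *There are $\lambda\in(0,1)$, $c>0$, a window length and certificates such that, for all $r$, $\gamma$, $f\in\mathfrak F_r(\mathcal M,\gamma)$ and all bounds $\eta_w,\eta_v,\delta_0$, the observer of Section 4.2 satisfies*
$$\max(\delta^x_k,\delta^d_{k-1})\le c\,(\lambda^k\delta_0+\eta),\qquad\eta^2\triangleq\eta_w^2+\eta_v^2+\textstyle\sum_i|\gamma_i| . \tag{8}$$

**(iv)** *For every $r$ and every $f\in\mathfrak F_r(\mathcal M,0)$, some estimator has state and input errors that are bounded uniformly over time and over the admissible trajectories.*

*Then (i) $\Rightarrow$ (ii) $\Rightarrow$ (iii) $\Rightarrow$ (iv). Under Assumption 1, the four statements are equivalent. Moreover:*

**(a)** *If (i) holds, then $\rho^\star<1$, and (ii) and (iii) hold for every $\lambda\in(\rho^\star,1)$. No set-valued observers of any kind satisfy (8), with the quantifiers of (iii), for $\lambda<\rho^\star$.*

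**(b)** *If $s=1$ and Assumption 1 holds, it suffices to require (iv) for $r=2$ and time-invariant $f$. If $\mathcal M$ is also regular, everywhere defined linear time-invariant $f$ suffice. In that case, if (2) fails at a real $z$ or if $\infty$ is critical, then (iv) already fails for $r=1$.*

**Remark 2.** For fixed $\lambda$ and $h$, the conditions (7) are LMIs and contain no observer gain. They are strict, so existence can be tested with $\lambda=1$, without a line search. Only $P_h$ has a prescribed sign. The proof gives an explicit $h$, in (12), that is polynomial in the inverse margin of the test.

**Remark 3.** The offset $\gamma$ plays no role in the test. A negative $\gamma$ enters (8) in the same way as noise of size $\sqrt{|\gamma|}$.

For regular $\mathcal M$, take $S_j^+(\varphi,x)=E_jx$ and $S_j^-(\varphi,x)=F_j(\varphi-A_jx)$ from Definition 2. The *explicit observer* starts from the stored centers $\bar x_j=\hat x_{k-N+j}$, $j<N$. For $i=0,\dots,m-1$, it performs the following sweep:

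1. Solve (5) with $F_j(f_{k-N+j}(\bar x_j)-A_j\bar x_j)$ in place of $g_j(\xi_j)$, and call the minimizer $\hat\chi^i$.
2. Replace the $\bar x_j$ by the states of $\hat\chi^i$.

It returns the ball whose center and squared radius are
$$\frac{\sum_i\theta^{-i}T\hat\chi^i}{\sum_i\theta^{-i}},\qquad\nu'_\pi(\delta^x_{k-N})+\theta^{m-1}\sum_{j<N}\|E_j\|^2(\delta^x_{k-N+j})^2, \tag{9}$$
where $\nu'_\pi$ is $\nu_\pi$ with $2\gamma$ in place of $\gamma$.

**Proposition 2 (Explicit Observer).** *Let $\mathcal M$ be regular and every $f_k$ be everywhere defined. Then the balls (9) contain their targets. If (ii) holds, the explicit observer satisfies (8) for suitable fixed $\bar N$ and $m$. It uses at most $2\bar Nm$ evaluations of the vector field per time step.*

The next result locates the observers of [1] within the chain (7). It uses only quadratic stability, and not the particular LMIs of [1].

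**Proposition 3 (Quadratic Stability Implies $h=0$).** *Let $s=1$ and let $\infty$ be non-critical. Suppose there are $P\succ0$ and $\alpha\in(0,1]$ such that every $f\in\mathfrak F_1(\mathcal M,0)$ has an estimator with*
$$(x_1-\hat x_1)^\top P(x_1-\hat x_1)\le(1-\alpha)(x_0-\hat x_0)^\top P(x_0-\hat x_0)$$
*on all noise-free trajectories, for all $x_0,\hat x_0\in\mathcal D_0$. Then (ii) holds with $h=0$ and $P_0=P$.*

### 5.2 Minimax Observer Design and Radii of Estimates

For $k\ge1$, the dimension-free minimax state radius is
$$R^x_k\triangleq\sup_{r,\ \hat x_0,\ f\in\mathfrak F_r(\mathcal M,\gamma)}\ \ \inf_{\text{estimators}}\ \ \sup_{\text{admissible trajectories}}\|x_k-\hat x_k\| .$$
The radius $R^d_k$ is defined in the same way with $\|d_{k-1}-\hat d_{k-1}\|$. The estimators here know $f$ and have unlimited memory.

For each target, define $\varrho^x_N(\delta)$ or $\varrho^d_N(\delta)$ by the semi-definite program (SDP)
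$$\varrho_N(\delta)^2\triangleq\inf\{\nu_\pi(\delta):\ \pi\text{ is a certificate of length }N\}. \tag{10}$$

**Theorem 2 (Minimax Radii).** *Suppose Assumption 1 holds and $(G,C,H)$ is strongly $\mathcal M$-detectable. Then, for every $\gamma\le0$,*
$$R^x_k=\varrho^x_k(\delta_0),\qquad R^d_k=\varrho^d_k(\delta_0)\qquad(k\ge1).$$
*For every $\epsilon\in(0,1]$, there are a window length $\bar N=O(1/\epsilon)$ and certificates for which the observer of Section 4.2 satisfies*
$$\delta^x_k\le(1+\epsilon)R^x_k,\qquad\delta^d_{k-1}\le(1+\epsilon)R^d_k\qquad\text{for all }k\ge1 .$$
*The constant in $O(1/\epsilon)$ depends on the system matrices, $\mathcal M$, $\gamma$, $\eta_w$, $\eta_v$ and $\delta_0$.*

*If $\gamma=0$, the explicit observer achieves the same bounds under the hypotheses of Proposition 2, for a sufficiently large fixed $m$. If $s=1$ and $\mathcal M$ is regular, then for any $\gamma$ the minimax radii are unchanged when only everywhere defined $f$ are allowed.*

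## 6 Examples and Comparison with Benchmark Observers

### 6.1 Delay Line

Let $\ell\ge3$, $n=\ell+1$ and $a\ge2$, and let $b_1,\dots,b_n$ be the standard basis. Put $Ab_i=ab_{i+1}$ for $i<\ell$ and $Ab_\ell=Ab_n=0$. Take $C=[b_\ell\ \ b_n]^\top$, $G=b_n$, $H=0$, $W=I$, positive bounds $\eta_w,\eta_v,\delta_0$, and
$$q(\varphi,e)=L^2\|e\|^2-\|\varphi-Ae\|^2 .$$
For $\gamma=0$, the class consists of the $L$-Lipschitz perturbations of $x\mapsto Ax$.

*The exact threshold.* Here $\mathcal N=\operatorname{span}(b_1,\dots,b_{\ell-1})$ and $Q(\zeta)=L^2\|e\|^2-\|e'-Ae\|^2-|d|^2$, so $\infty$ is non-critical. On $\mathcal N$ we have $\|Ae\|=a\|e\|$. The numerical range of the shift matrix of size $\ell-1$ is the disc of radius $\cos(\pi/\ell)$ about the origin. Hence, over complex unit vectors $e$ in $\mathcal N$,
$$\min\|ze-Ae\|^2=\big(|z|-a\cos(\pi/\ell)\big)^2+a^2\sin^2(\pi/\ell).$$
If $L<a\sin(\pi/\ell)$, no radius is critical. Otherwise, (2) fails at the real point $z=a\cos(\pi/\ell)\ge1$. By Theorem 1, already for $r=1$, observers with bounded radii exist for the whole class if and only if
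$$L<a\sin(\pi/\ell).$$

*Quadratically stable observers.* Consider the single member $f(x)=Ax+Lb_1\sin(b_{\ell-2}^\top x)$. Suppose that some estimator and some norm $\|\cdot\|_\diamond$ satisfy $\|x_1-\hat x_1\|_\diamond\le\|x_0-\hat x_0\|_\diamond$ for all $x_0,\hat x_0$ in the absence of noise.

With $d=0$, all initial states $x,x'\in\operatorname{span}(b_1,\dots,b_{\ell-2})$ give $y_0=y_1=0$. Starting from $\hat x_0=x'$, the estimator must therefore return $f(x')$, and so
$$\|f(x)-f(x')\|_\diamond\le\|x-x'\|_\diamond. \tag{11}$$
Taking $x'=0$ and $x=b_i$ gives $a\|b_{i+1}\|_\diamond\le\|b_i\|_\diamond$ for $i<\ell-2$. Differentiating along $b_{\ell-2}$ at $0$ and at $\pi b_{\ell-2}$ gives $\|ab_{\ell-1}\pm Lb_1\|_\diamond\le\|b_{\ell-2}\|_\diamond$. By the triangle inequality,
$$L\|b_1\|_\diamond\le\|b_{\ell-2}\|_\diamond\le a^{3-\ell}\|b_1\|_\diamond,\qquad\text{so}\qquad L\le a^{3-\ell}.$$

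This limit applies to the observers of [1], whichever multiplier is used to describe $f$. It also applies to the certificates of [8,9] when their storage function is $(x-x')^\top P(x-x')$ with constant $P\succ0$, since these imply (11).

The ratio of the two thresholds is at least $a^{\ell-2}\sin(\pi/\ell)$. For $a=2$ and $\ell=10$, quadratic stability requires $L\le1/128$, whereas the explicit observer handles every $L\le0.618$.

### 6.2 A Discontinuous System

Let $n=2$, $p=0$, $C=[1\ \ 0]$ and
$$f(x)=\big(\psi(x),\ \ \sin\psi(x)+\tfrac12x^{(2)}+\operatorname{sign}x^{(2)}\big),$$
where $\psi:\mathbb R^2\to\mathbb R$ is any known function. By the Cauchy–Schwarz inequality, $f$ is QC with $q(\varphi,e)=3\varphi_1^2-\varphi_2^2+\frac34e_2^2$ and $\gamma=-12$.

This pair is excluded from the design in [1] both by $\gamma<0$ and by the indefinite upper left block of $\mathcal M$. On $\mathcal Z_{\mathbb C}$ we have $Q=\frac34|e_2|^2-|e_2'|^2$, so $\rho^\star=\sqrt3/2$. Theorem 1 therefore gives an observer with bounded radii that do not depend on $\psi$.

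## 7 Conclusion and Future Work

Strong $\mathcal M$-detectability guarantees a fixed-order set-valued observer for every system in a quadratically constrained class. Under Assumption 1, and in the dimension-free sense, the condition is necessary and the radii can be brought arbitrarily close to the minimax values. Exact conditions for a single real channel, longer estimation delays, and efficient computation of the surrogates for non-regular multipliers are not treated here.

## References

[1] M. Khajenejad and S.Z. Yong. Simultaneous state and unknown input set-valued observers for some classes of nonlinear dynamical systems. arXiv:2001.10125, 2020.

[2] M.L.J. Hautus. Strong detectability and observers. *Linear Algebra Appl.*, 50, 1983.

[3] S.Z. Yong. Simultaneous input and state set-valued observers with applications to attack-resilient estimation. *American Control Conference*, 2018.

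[4] B. Açıkmeşe and M. Corless. Observers for systems with nonlinearities satisfying incremental quadratic constraints. *Automatica*, 47(7), 2011.

[5] A. Chakrabarty, S.H. Żak and S. Sundaram. State and unknown input observers for discrete-time nonlinear systems. *IEEE Conference on Decision and Control*, 2016.

[6] R. Sharma and N.K. Tomar. Functional $\mathcal H_\infty$ filtering for descriptor systems with incrementally quadratic nonlinearities under disturbances. arXiv:2607.25000, 2026.

[7] S. Knüfer and M.A. Müller. Nonlinear full information and moving horizon estimation: robust global asymptotic stability. arXiv:2105.02764, 2021.

[8] Y. Guo, J.A. Moreno and S. Streif. Strong nonlinear detectability and moving horizon estimation for nonlinear systems with unknown inputs. arXiv:2511.23385, 2025.

[9] J.D. Schiller, S. Muntwiler, J. Köhler, M.N. Zeilinger and M.A. Müller. A Lyapunov function for robust stability of moving horizon estimation. *IEEE Trans. Automat. Control*, 68(12), 2023.

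[10] R. Rajamani and Y.M. Cho. Existence and design of observers for nonlinear systems: relation to distance to unobservability. *Int. J. Control*, 69(5), 1998.

[11] C. Aboky, G. Sallet and J.-C. Vivalda. Observers for Lipschitz non-linear systems. *Int. J. Control*, 75(3), 2002.

[12] J.C. Willems. Least squares stationary optimal control and the algebraic Riccati equation. *IEEE Trans. Automat. Control*, 16(6), 1971; and On the existence of a nonpositive solution to the Riccati equation, ibid., 19(5), 1974.

[13] H.L. Trentelman and P. Rapisarda. Pick matrix conditions for sign-definite solutions of the algebraic Riccati equation. *SIAM J. Control Optim.*, 40(3), 2001.

[14] L. Lessard, B. Recht and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 26(1), 2016.

[15] D. Hinrichsen and A.J. Pritchard. Stability radius for structured perturbations and the algebraic Riccati equation. *Systems Control Lett.*, 8, 1986.

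[16] A.B. Taylor, J.M. Hendrickx and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 161, 2017.

[17] A.A. Melkman and C.A. Micchelli. Optimal estimation of linear operators in Hilbert spaces from inaccurate data. *SIAM J. Numer. Anal.*, 16(1), 1979.

[18] G.J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 29, 1962.

[19] F.A. Valentine. A Lipschitz condition preserving extension for a vector function. *Amer. J. Math.*, 67, 1945.

[20] L. Praly. On observers with state independent error Lyapunov function. *IFAC NOLCOS*, 2001.

[21] I. Pólik and T. Terlaky. A survey of the S-lemma. *SIAM Review*, 49(3), 2007.

[22] L. Vandenberghe and S. Boyd. Semidefinite programming. *SIAM Review*, 38(1), 1996.

## A Appendix

### A.1 Standard Results

We use three known facts.

- *Kirszbraun's theorem* [19]. A $1$-Lipschitz map from a subset of a Hilbert space into a Hilbert space has a $1$-Lipschitz extension to the whole space.
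- *Strict S-lemma* [21]. Let $\mathsf A,\mathsf B$ be quadratic forms on a finite-dimensional real space, with $\mathsf A<0$ on $\{\mathsf B\ge0\}\setminus\{0\}$. Then $\mathsf A+\kappa\mathsf B$ is negative definite for some $\kappa>0$. If $\mathsf B$ takes a positive value, this follows from the S-lemma and compactness. Otherwise it is Finsler's lemma.
- *SDP duality* [22]. If a minimization SDP is strictly feasible and bounded below, then its dual has the same value and attains it.

### A.2 Proof of Proposition 1

Let $\beta=-\kappa^\top\gamma/2\ge0$, and let $\{\mathbf 1_x\}$ be the standard orthonormal basis of $\ell_2(\mathcal D_k)$. Put
$$\iota(x)=\big(S^+(f_k(x),x),\ \sqrt\beta\,\mathbf 1_x\big).$$
For $x\ne x'$, the second components contribute $2\beta$ to $\|\iota(x)-\iota(x')\|^2$. Definition 1 therefore gives
$$\|S^-(f_k(x),x)-S^-(f_k(x'),x')\|\le\|\iota(x)-\iota(x')\| .$$
So $\iota(x)\mapsto S^-(f_k(x),x)$ is well defined and $1$-Lipschitz. Let $\bar g$ be a Kirszbraun extension, and put $g(\xi)=\bar g(\xi,0)$. The Lipschitz inequality between the points $\iota(x)$ and $(\xi,0)$ is (1). $\square$

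### A.3 Proof of Lemma 1

Write (5) as $\|\mathcal K\chi-\mathsf c(\xi)\|^2$, with $\mathcal K$ linear. Then (4) says that $\|T\chi\|^2+\|\mathcal S\chi\|^2<\|\mathcal K\chi\|^2$ on $\mathcal L_N\setminus\{0\}$. Hence $\mathcal K$ is injective on $\mathcal L_N$, and the minimizer is unique. By compactness for $r=1$ and summation over columns, there is $\theta\in(0,1)$ with
$$\|T\chi\|^2+\theta^{-1}\|\mathcal S\chi\|^2\le\|\mathcal K\chi\|^2\quad\text{on }\mathcal L_N\text{, for all }r. \tag{A.1}$$

The vector $\mathcal K\hat\chi(\xi)$ is the orthogonal projection of $\mathsf c(\xi)$ onto the affine space $\mathcal K\mathcal L_N(\bar y)$. Both $\mathsf c$ and this projection are $1$-Lipschitz. Applying (A.1) to $\hat\chi(\xi)-\hat\chi(\xi')$ gives $\|\Gamma(\xi)-\Gamma(\xi')\|^2\le\theta\|\xi-\xi'\|^2$. So $\Gamma$ has a unique fixed point.

The true window $\chi$, whose $\varphi_j$ are the true values of the vector field, lies in $\mathcal L_N(\bar y)$. By Pythagoras' theorem, the noise bounds and (1),
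$$\|\mathcal K(\chi-\hat\chi(\xi))\|^2\le\|\mathcal K\chi-\mathsf c(\xi)\|^2\le\nu_\pi(\delta)+\|\mathcal S\chi-\xi\|^2 .$$
Applying (A.1) to $\chi-\hat\chi(\xi)$ gives (6). At $\xi=\xi^\star$, since $\theta^{-1}>1$, we obtain $\|T\chi-T\hat\chi(\xi^\star)\|^2\le\nu_\pi(\delta)$. Induction on $k$ shows that all balls contain their targets. $\square$

### A.4 Proof of Theorem 1

#### (i) ⇒ (ii)

*Step 1: a uniform margin.* Suppose $\rho_j\to\rho$ in $(0,\infty]$ and unit vectors $\zeta_j\in\mathcal C_{\rho_j}$ converge to $\zeta$. Then $\zeta\in\mathcal C_\rho$. For finite $\rho$, this follows by passing to a convergent subsequence of the $z_j$. For $\rho=\infty$, it follows from $\|e_j\|\le1/\rho_j$.

At a non-critical radius, compactness of the unit sphere lets us choose $\kappa$ with positive entries of sum one. By the preceding observation, the same $\kappa$ works with a uniform margin at all nearby radii. Thus the critical radii form a closed subset of $(0,\infty]$, and (i) gives $\rho^\star<1$.

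Fix $\lambda\in(\rho^\star,1)$ and use the parameter $t=\rho^{-2}\in[0,\lambda^{-2}]$. By compactness of this interval, there are $\varepsilon>0$ and vectors $\kappa(t)\in\mathbb R^s_{++}$ of sum one such that
$$Q^t(\zeta)\triangleq Q_{\kappa(t)}(\zeta)+\varepsilon\|\zeta\|^2\le-\varepsilon\|\zeta\|^2\quad\text{on }\mathcal C_\rho .$$
All the forms $Q^t$ on $\mathcal Z$ have operator norm at most $K\triangleq\varepsilon+\max_i\|Q_i\|$.

*Step 2: a storage function for each radius.* For $e\in\mathcal N$, define
$$V_t(e)\triangleq\sup\sum_{j\ge0}t^jQ^t(\zeta_j),\qquad\zeta_j=(e_j,d_j,e_{j+1}),$$
with $0^0=1$. The supremum is over finitely supported real sequences with $Ce_j+Hd_j=0$ and $e_0=e$.

We claim that if $e_0=0$, the sum is at most $-\varepsilon\|\zeta_0\|^2$. For $t=0$, this holds because $\zeta_0\in\mathcal C_\infty$. For $t>0$ and $|z|=\rho$, put $\hat\zeta(z)=\sum_jz^{-j}\zeta_j$. Since $e_0=0$, its third component is $z$ times its first, so $\hat\zeta(z)\in\mathcal C_\rho$. Parseval's identity then gives
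$$\sum_jt^jQ^t(\zeta_j)=\frac1{2\pi}\int_0^{2\pi}Q^t\big(\hat\zeta(\rho \mathrm e^{\mathrm i\omega})\big)\,d\omega\le-\varepsilon\sum_jt^j\|\zeta_j\|^2,$$
which proves the claim.

For general $e$, let $\zeta^e=(e,-H^\dagger Ce,0)\in\mathcal Z$. Replacing $\zeta_0$ by $\zeta_0'=\zeta_0-\zeta^e$ gives a sequence with zero initial state. So the sum is at most
$$K\|\zeta^e\|^2+2K\|\zeta^e\|\|\zeta_0'\|-\varepsilon\|\zeta_0'\|^2\le(K+K^2/\varepsilon)\|\zeta^e\|^2 .$$
Also $V_t(e)\ge Q^t(\zeta^e)\geq -K\|\zeta^e\|^2$. Therefore
$$|V_t(e)|\le\Lambda\|e\|^2,\qquad\Lambda\triangleq(1+\|H^\dagger C\|^2)(K+K^2/\varepsilon).$$

Over sequences supported in a fixed interval, the supremum is a finite partial maximum of a quadratic form, and hence a quadratic form in $e$. As the pointwise limit of these forms, $V_t$ is a quadratic form on $\mathcal N$. It may be indefinite.

Prepending one step to a sequence gives $V_t(e)\ge Q^t(\zeta)+tV_t(e')$, that is,
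$$tV_t(e')-V_t(e)+Q_{\kappa(t)}(\zeta)\le-\varepsilon\|\zeta\|^2\quad\text{on }\mathcal Z. \tag{A.2}$$

*Step 3: joining the radii.* Put
$$J=\big\lfloor3\Lambda/(\varepsilon\lambda^2)\big\rfloor+1,\qquad h=J^2+1, \tag{12}$$
and $t_i=\lambda^{-2}(1-i/J)$ for $0\le i\le J$. For $j=iJ+u$ with integers $0\le i,u<J$, define
$$(U_j,\tilde\kappa_j)=\Big(1-\frac uJ\Big)\big(V_{t_i},\kappa(t_i)\big)+\frac uJ\big(V_{t_{i+1}},\kappa(t_{i+1})\big),$$
and let $(U_{J^2},\tilde\kappa_{J^2})=(V_0,\kappa(0))$.

Take the same convex combination of (A.2) at $t_i$ and $t_{i+1}$. Replacing the coefficient $t_{i+1}$ by $t_i$ changes the left side by at most $\Lambda\|\zeta\|^2/(\lambda^2J)$. Then replacing $t_iU_j(e')$ by $t_iU_{j+1}(e')$ changes it by at most $2\Lambda\|\zeta\|^2/(\lambda^2J)$. By the choice of $J$,
$$t_iU_{j+1}(e')-U_j(e)+Q_{\tilde\kappa_j}(\zeta)<0\quad\text{on }\mathcal Z\setminus\{0\}. \tag{A.3}$$

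Let $\omega_0=1$ and $\omega_{j+1}=t_{\lfloor j/J\rfloor}\omega_j>0$ for $j<J^2$. For $0\le j\le J^2$, let $P_j$ represent $\omega_jU_j$ on $\mathcal N$, and let $\kappa_{j+1}=\omega_j\tilde\kappa_j$. Finally, set $\kappa_0=\lambda^2\kappa(t_0)$ and $P_h=\frac\varepsilon2\omega_{J^2}I$.

The first line of (7) follows from (A.2) at $t_0$. The lines $j=1,\dots,J^2$ are positive multiples of (A.3). The line $j=h$ follows from (A.2) at $t=0$.

#### (ii) ⇒ (iii)

By strictness, (7) also holds with some $\lambda_1\in(0,\lambda)$ in place of $\lambda$. Put $P_{-i}=\lambda_1^{2i}P_0$ and $\kappa_{-i}=\lambda_1^{2i}\kappa_0$ for $i\ge1$. The second line of (7) then holds for every integer $j\le h$. Scale all $P_j$ and $\kappa_j$ by a common factor so that, for $j=h$, its left side is less than $-\|\zeta\|^2$ on $\mathcal Z\setminus\{0\}$. There is $c_0>0$ such that $\|P_{h-N}\|\le c_0\lambda_1^{2N}$ for all $N\ge1$.

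Let $\chi\in\mathcal L_N\setminus\{0\}$ have one channel and $w=v=0$. The triples $\zeta_j=(x_j,d_j,x_{j+1})$ lie in $\mathcal Z$ and are not all zero, and $\varphi_j=x_{j+1}-Gd_j$. Apply line $h-N+1+j$ of the extended chain to $\zeta_j$, and sum over $j<N$. With $\tau_j=\kappa_{h-N+1+j}$, this gives
$$x_N^\top P_hx_N+\|\zeta_{N-1}\|^2+\sum_jq_{\tau_j}(\varphi_j,x_j)<x_0^\top P_{h-N}x_0 .$$
We have $P_h\succ0$, and $\|T\chi\|\le\|\zeta_{N-1}\|$ for both targets. So (4) holds on the noise-free windows with $\sigma=c_0\lambda_1^{2N}$. The strict S-lemma with $\mathsf B=-\sum\|w_j\|^2-\sum\|v_j\|^2$ supplies the weights $\mu^w_j,\mu^v_j$. Thus certificates of every length exist.

Choose $\bar N$ with $c_0\lambda_1^{2\bar N}\le\lambda^{2\bar N}/2$. For $k\ge\bar N$ and a constant $c_1$,
$$(\delta^x_k)^2\le\tfrac34\lambda^{2\bar N}\max_{1\le j\le\bar N}(\delta^x_{k-j})^2+c_1\eta^2. \tag{A.4}$$
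(The factor $\frac34$, in place of $\frac12$, leaves room for Proposition 2.)

Choose $c_2\ge4c_1$ so that $(\delta^x_k)^2\le c_2(\lambda^{2k}\delta_0^2+\eta^2)$ for $k<\bar N$. By (A.4) and induction, this bound holds for all $k$. The squared input radius is at most a constant times $(\delta^x_{k-N})^2+\eta^2$. This proves (8), with a constant that depends only on the certificates and $\lambda$.

The implication (iii) ⇒ (iv) follows from Lemma 1.

#### (iv) ⇒ (i) under Assumption 1

Let $\rho\in[1,\infty]$ be critical. The convex hull of the compact set
$$\{(Q_1(\zeta),\dots,Q_s(\zeta)):\ \zeta\in\mathcal C_\rho,\ \|\zeta\|=1\}$$
meets $\mathbb R^s_+$. Otherwise, strict separation would give $\kappa\in\mathbb R^s_+$ with $Q_\kappa<0$ on $\mathcal C_\rho\setminus\{0\}$.

Hence there are finitely many nonzero elements of $\mathcal C_\rho$ on which each $Q_i$ has a non-negative sum. For $s=1$, one element suffices. Arrange these elements as the columns of complex matrices $(e,d,e')$, and put $\varphi=e'-Gd$. Then
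$$Ce+Hd=0,\qquad q_i(\varphi,e)\ge0\quad\text{for all }i. \tag{A.5}$$
Take $\hat x_0=0$.

*Case 1: $e\ne0$.* Then $\rho<\infty$ and $e'=\rho\,e\Omega$ for a diagonal unitary matrix $\Omega$. Define $f_k(te\Omega^k)=t\varphi\Omega^k$ for $t\in\mathbb R$. By (A.5), $f\in\mathfrak F_r(\mathcal M,0)$, where $r$ is twice the number of columns. Let $t_0=0$ and $t_{k+1}=\rho t_k+\varepsilon$, and put
$$x_k=t_ke\Omega^k,\qquad d_k=t_kd\Omega^k,\qquad w_k=\varepsilon W^{-1}e\Omega^{k+1},\qquad v_k=0 .$$
For small $\varepsilon>0$, this trajectory is admissible. It has zero output, as does the zero trajectory, while $\|x_k\|\ge k\varepsilon\|e\|$. No estimator has bounded error on both.

*Case 2: $e=0$.* Then $Hd=0$ and $(d,e')\ne0$. Append one real channel. For $0\le t<\varepsilon$, let $\vartheta(t)=t/(\varepsilon-t)$ and
$$f([0,\ te^\circ])=[\vartheta(t)\varphi,\ t\varphi^\circ].$$
On an increment of this map, $q_i$ equals $(\Delta\vartheta)^2q_i(\varphi,0)+(\Delta t)^2q_i(\varphi^\circ,e^\circ)\ge0$. So $f$ belongs to the class. Take
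$$x_0=[0,\ te^\circ],\quad d_0=[\vartheta(t)d,\ 0],\quad w_0=[0,\ -tW^{-1}\varphi^\circ],\quad v_0=-Cx_0 .$$
Then $x_1=[\vartheta(t)e',\ 0]$. With $d_1=-H^\dagger Cx_1$ and $v_1=0$, we get $y_0=y_1=0$. For small $\varepsilon$, all these trajectories are admissible, and $(x_1,d_0)$ is unbounded as $t\to\varepsilon$. So (iv) fails in this case too.

#### Parts (a) and (b)

The first claim of (a) was proved above. For the second, suppose that (i) holds and $\rho^\star>0$. The radius $\rho^\star$ is critical by closedness, so the separation argument gives (A.5) at $\rho=\rho^\star$. Here $e\ne0$, since otherwise $\infty$ would be critical. With the vector field of Case 1, the noise-free trajectory $x_k=\rho^ke\Omega^k$, $d_k=\rho^kd\Omega^k$ has zero output. For $\delta_0=\|e\|$ and $\eta=0$, any valid radius is therefore at least $\rho^k\delta_0/2$. This excludes (8) for $\lambda<\rho^\star$.

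For (b), let $s=1$, so that $e$ is a single complex column.

In Case 1, the time-invariant map $f(te)=t\varphi$, $t\in\mathbb C$, belongs to $\mathfrak F_2(\mathcal M,0)$ and produces the same trajectory. If $\mathcal M$ is regular, (A.5) says that $\|F(\varphi-Ae)\|\le\|Ee\|$. Hence there is a complex matrix $\Theta$ with $\|\Theta\|\le1$ and $\Theta Ee=F(\varphi-Ae)$. The linear map $A+F^{-1}\Theta E$ extends $f$ to $\mathbb C^n$ within the class. If (2) fails at a real $z$, the identity $Q(\zeta)=Q(\operatorname{Re}\zeta)+Q(\operatorname{Im}\zeta)$ lets us choose $\zeta$ real. The whole construction is then real, and $r=1$.

In Case 2, the same identity lets us choose $\zeta$ real, so the construction uses $r=2$. If $\mathcal M$ is regular, $q(\varphi,0)\ge0$ forces $\varphi=0$. Then $f(x)=Ax$, $x_0=0$ and $d_0=td$, $t\in\mathbb R$, with $d_1=-H^\dagger Cx_1$ and no noise, give an unbounded family with zero output and $r=1$. $\square$

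### A.5 Proof of Proposition 2

Put $\xi_j=E_j\bar x_j$. By Definition 1, the value used in place of $g_j(\xi_j)$ satisfies (1) with $2\gamma$ in place of $\gamma$. This inequality is the only property of $g_j$ used in the proof of (6).

Let $D_i=\|\mathcal S\chi-\xi\|^2$ at the start of sweep $i$, with $D_m$ the value after the last sweep. Then
$$\|T\chi-T\hat\chi^i\|^2+\theta^{-1}D_{i+1}\le\nu_\pi'(\delta^x_{k-N})+D_i .$$
Multiply by $\theta^{-i}$, sum over $i<m$, and use convexity of the squared norm. The squared error of the center in (9) is then at most $\nu'_\pi(\delta^x_{k-N})+\theta^{m-1}D_0$. By induction on $k$, $D_0\le\sum_j\|E_j\|^2(\delta^x_{k-N+j})^2$. So the balls contain their targets.

Now use the certificates from the proof of (ii) ⇒ (iii), and choose $m$ with $\theta^{m-1}\sum_j\|E_j\|^2\le\lambda^{2\bar N}/4$ for the certificate of length $\bar N$. Then (A.4) holds, and the bound on the state radii follows as before. The bound on the input radii follows from (9). $\square$

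### A.6 Proof of Proposition 3

Let $\zeta=(e,d,e')\in\mathcal Z\setminus\{0\}$ satisfy $Q(\zeta)\ge0$. Since $\infty$ is non-critical, $e\ne0$. The map $f(te)=t(e'-Gd)$, $t\in\mathbb R$, belongs to $\mathfrak F_1(\mathcal M,0)$.

The noise-free trajectory with $(x_0,d_0,x_1)=\zeta$ and $d_1=-H^\dagger Ce'$ has $y_0=y_1=0$. With $\hat x_0=0$, the zero trajectory forces $\hat x_1=0$ on these data. Hence, for any fixed $\lambda^2\in(1-\alpha,1)$,
$$e'^\top Pe'\le(1-\alpha)e^\top Pe<\lambda^2e^\top Pe .$$
The strict S-lemma gives the first line of (7) with $P_0=P$. $\square$

### A.7 Proof of Theorem 2

We omit the superscripts $x$ and $d$ when the argument applies to both targets. By Theorem 1 and its proof, certificates of every length exist. Lemma 1 with $N=k$ gives $R_k\le\varrho_k(\delta_0)$.

*Step 1: the dual problem.* Call a window $\chi\in\mathcal L_N$, with any number of channels, *$\delta$-feasible* if
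$$\|x_0\|\le\delta,\quad\|w_j\|\le\eta_w,\quad\|v_j\|\le\eta_v,\quad q_i(\varphi_j,x_j)\ge\gamma_i/2\quad\text{for all }i,j .$$
The SDP (10) is strictly feasible and bounded below by zero. By convexity, its value is unchanged when its inequalities are made non-strict. Its dual variable is a positive semi-definite matrix $Z$ on the single-channel space $\mathcal L_N$. Factoring $Z=\chi\chi^\top$ turns the dual constraints into $\delta$-feasibility of the multi-channel window $\chi$. By SDP duality,
$$\varrho_N(\delta)=\max\{\|T\chi\|:\ \chi\in\mathcal L_N\text{ is }\delta\text{-feasible}\}. \tag{A.6}$$

This value is positive. Indeed, choose $x_N$ and $d_{N-1}$ small and nonzero, set all other $x_j,d_j$ and all $\varphi_j$ to zero, and solve the window equations for $w$ and $v$.

*Step 2: the lower bound.* Let $\chi$ attain (A.6) for $N=k$ and $\delta=\delta_0$. For small $t>0$, the constant window $\chi^\circ$ with
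$$x_j=te^\circ,\quad\varphi_j=t\varphi^\circ,\quad d_j=0,\quad w_j=tW^{-1}(e^\circ-\varphi^\circ),\quad v_j=-tCe^\circ$$
is $\delta_0$-feasible. For $\varepsilon\in(0,1)$, so is $\chi'=[\sqrt{1-\varepsilon}\,\chi,\ \sqrt\varepsilon\,\chi^\circ]$, and all its states $x'_j$ are nonzero.

Take $J$ disjoint blocks of channels. Let $\chi^{(u)}$ equal $\chi'$ in block $u$ and zero elsewhere. For $j<k$, define $f_j$ on the $J$ distinct points $x_j^{(u)}$ by $f_j(x_j^{(u)})=\varphi_j^{(u)}$. For $j\geq k$, let $f_j$ be defined at a single point. For $u\ne u'$,
$$q_i\big(\varphi_j^{(u)}-\varphi_j^{(u')},\,x_j^{(u)}-x_j^{(u')}\big)=2q_i(\varphi'_j,x'_j)\ge\gamma_i ,$$
so $f$ belongs to the class.

With $\hat x_0=0$, all $J$ trajectories are admissible. With $d_k=-H^\dagger(Cx_k+v_k)$, they all have zero output. Their targets are orthogonal vectors of norm $\|T\chi'\|$. The mean squared distance from any point to these vectors is at least $(1-1/J)\|T\chi'\|^2$. Hence
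$$R_k^2\ge(1-1/J)(1-\varepsilon)\varrho_k(\delta_0)^2 .$$
Letting $J\to\infty$ and $\varepsilon\to0$ gives $R_k=\varrho_k(\delta_0)$.

If $s=1$ and $\mathcal M$ is regular, extend each $f_j$ outside its domain by $x\mapsto Ax+F^{-1}g(Ex)$, with $g$ from Proposition 1 for $\kappa=1$. A pair of new points satisfies $q\ge0$, because $g$ is $1$-Lipschitz. A pair with one new point satisfies $q\ge\gamma/2\geq\gamma$, by (1). So the lower bound also holds for everywhere defined $f$.

*Step 3: a finite window loses little.* By Theorem 1, $\bar\delta\triangleq2\max(\delta_0,\sup_kR^x_k)$ is finite. Since $\nu_\pi(\bar\delta)\le(\bar\delta/\delta_0)^2\nu_\pi(\delta_0)$, we have $\varrho^x_j(\bar\delta)\le\bar\delta^2/\delta_0$ for all $j\geq1$.

Let $\chi$ attain (A.6) for $\delta=\bar\delta$ and some $N\ge2$. Its initial segments are $\bar\delta$-feasible, so $\|x_j\|\le\bar\delta^2/\delta_0$ for $1\le j\le N$. Multiply $x_j,d_j,\varphi_j,v_j$ by $j/N$, and replace $w_j$ by
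$$\frac jNw_j+\frac1NW^{-1}x_{j+1}.$$
The result still lies in $\mathcal L_N$. Divide it by $1+c_3/N$, where $c_3=\|W^{-1}\|\bar\delta^2/(\delta_0\eta_w)$, to restore the bound on $w$. The quadratic constraints are preserved, because $\gamma\le0$ and all scaling factors lie in $[0,1]$.

The new window starts from the zero state. Preceding it by $k-N$ zero steps therefore gives a $\delta_0$-feasible window of any length $k\ge N$. Its target has norm at least $\frac{N-1}{N+c_3}\|T\chi\|$. By (A.6) and Step 2,
$$\varrho_N(\bar\delta)\le\frac{N+c_3}{N-1}\,R_k\qquad\text{for all }k\ge N. \tag{A.7}$$

*Step 4: the design.* Let $\bar N=1+\lceil3(1+c_3)/\epsilon\rceil$, so that the factor in (A.7) is at most $1+\epsilon/3$. Since the SDP values are positive, we can choose certificates with
$$\nu_\pi(\delta_0)^{1/2}\le(1+\epsilon/3)\varrho_k(\delta_0)\ \ \text{for }k\le\bar N,\qquad\nu_\pi(\bar\delta)^{1/2}\le(1+\epsilon/3)\varrho_{\bar N}(\bar\delta)\ \ \text{for }k>\bar N .$$
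Suppose that all state radii before time $k$ are at most $\bar\delta$. By these choices and (A.7), each radius at time $k$ is at most $(1+\epsilon/3)^2R_k<(1+\epsilon)R_k$. In particular $\delta^x_k\le\bar\delta$, and the induction continues.

Finally, let $\gamma=0$, so that $\nu'_\pi=\nu_\pi$. The explicit observer then adds at most $\theta^{m-1}\bar\delta^2\sum_j\|E_j\|^2$ to each squared radius. Only finitely many certificates are used, and $\inf_kR_k>0$ by (A.7) and Step 1. For a sufficiently large fixed $m$, this term fits within the gap between $(1+\epsilon/3)^2$ and $1+\epsilon$, and the same induction applies. $\square$
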